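# A One-Step Proof of the Depth Bound for Greedy Approximate Decision Trees for Distributed Decision Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ostonov, Moshkov, and Zielosko showed that, for a nondegenerate distributed decision table $\mathcal U$ and $0<\alpha<1$, their greedy algorithm describes a shared $\alpha$-decision tree of depth at most $D(\mathcal U)\ln\frac1\alpha+1$, where $D(\mathcal U)$ is a certificate-type parameter. This paper gives a short self-contained proof of that theorem. The proof selects a single step of the algorithm by the pigeonhole principle and counts pairs of rows at that step. It uses no auxiliary statements.

**Keywords:** Distributed Decision Table · Greedy Algorithm · Depth Bound.

## 1 Introduction

A common way to build a decision tree is to choose, at each node, the attribute whose worst value leaves the least uncertainty. Bounds on the depth of such trees were studied by Moshkov [6, 7]. They are closely tied to a parameter known in learning theory as the extended teaching dimension [4].

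Ostonov, Moshkov, and Zielosko [10] extended a greedy algorithm for one decision table [8] to a tuple $\mathcal U$ of tables served by one shared tree. Their main theorem bounds the depth by $D(\mathcal U)\ln\frac1\alpha+1$ for nondegenerate $\mathcal U$ and $0<\alpha<1$. Their argument rests on two lemmas, stated without proofs: the parameter $D$ does not grow on passing to a subtable, and the uncertainty has a diminishing returns property. A telescoping sum then bounds the progress at the root, and this bound is repeated along a longest path. The case $D(\mathcal U)=1$ is handled separately.

Related bounds are also obtained by guaranteeing progress at every node and accumulating it. Guillory and Bilmes [2], following Hanneke [3], do this for submodular functions. Nan, Wang, and Saligrama [9] use supermodularity, monotonicity of the optimum, and induction. The simplest such argument known to us is due to Bshouty and Makhoul [1]. It concerns exact identification of a row in one binary table. It iterates a bound involving a parameter called density, which is compared with the extended teaching dimension through hitting sets and a strong variant of that dimension.

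In this paper, we prove the theorem of [10] by examining one node. A long path must contain a step that makes little progress, and this step alone forces $D(\mathcal U)$ to be large. The definition of $D$ is applied once, to the original table. The proof therefore needs no monotonicity lemma, diminishing returns lemma, telescoping sum, or intermediate parameter.

Two ingredients are borrowed. The tuple of worst attribute values is taken from the earlier proofs [1, 2, 10]. The observation that a cover by small sets needs many sets is standard in the analysis of greedy set cover [5]. It is applied to decision trees in [1], where density likewise singles out one hard set of rows. Our contribution is only the shorter route from these ingredients to the theorem.

Section 2 recalls the definitions, and Sect. 3 introduces the parameter $D$. The proof is in Sect. 4. In Sect. 5, we check that nothing is lost by examining only one step. Section 6 concludes the paper.

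## 2 Main Notions

In this section, we recall the setting of [10], keeping its notation.

Fix $k\ge2$ and put $E_k=\{0,\dots,k-1\}$. A *decision table* has entries from $E_k$, columns named by distinct attributes, and distinct rows. Each row carries a natural number, its *decision*. A *distributed decision table* is a tuple $\mathcal U=(U_1,\dots,U_n)$ of such tables, $n\ge1$. Let $g_1,\dots,g_m$ be all attributes that occur in them.

By a *conflict* of $\mathcal U$ we mean an unordered pair of rows that lie in the same table $U_j$ and have different decisions. Conflicts from different tables are regarded as different. The number of conflicts is denoted by $R(\mathcal U)$. The table $\mathcal U$ is *degenerate* if $R(\mathcal U)=0$, and *nondegenerate* otherwise.

A *letter* is a pair $(g_i,\sigma)$ with $\sigma\in E_k$. It *removes* a row of $U_j$ if $U_j$ has a column $g_i$ and the entry of the row in that column is not $\sigma$. It removes a conflict if it removes at least one of its two rows. For a finite word $\beta$, we obtain $\mathcal U\beta$ from $\mathcal U$ by deleting every row that is removed by some letter of $\beta$. Thus the conflicts of $\mathcal U\beta$ are exactly the conflicts of $\mathcal U$ that no letter of $\beta$ removes. The empty word is denoted by $\lambda$.

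The *general decision* for $\mathcal U$ is an $n$-tuple. Its $j$th entry is $\emptyset$ if $U_j$ has no rows, and is the smallest of the most frequent decisions in $U_j$ otherwise.

A *decision tree* is a finite rooted tree whose nonterminal (*working*) nodes carry attributes and have one outgoing edge for each element of $E_k$. The attributes and edge labels on the path from the root to a node form the *word of this node*. For $0\le\alpha<1$, the tree is a *shared $\alpha$-decision tree for $\mathcal U$* if each terminal node, with word $\beta$, satisfies $R(\mathcal U\beta)\le\alpha R(\mathcal U)$ and carries the general decision for $\mathcal U\beta$.

The *depth* $d(\Gamma)$ of a tree $\Gamma$ is the largest number of working nodes on a path starting at the root. The least depth of a shared $\alpha$-decision tree for $\mathcal U$ is denoted by $d_\alpha(\mathcal U)$.

## 3 Auxiliary Statement

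In this section, we define the parameter that appears in the bound.

The number $D(\mathcal U)$ is the least integer $t\ge0$ with the following property: for every $(\gamma_1,\dots,\gamma_m)\in E_k^m$, some set of at most $t$ of the letters $(g_1,\gamma_1),\dots,(g_m,\gamma_m)$ removes all conflicts of $\mathcal U$. Such a $t$ exists, since all $m$ letters together leave at most one row in each table.

The next statement is Lemma 2 of [10]. We need it only for Corollary 1.

**Lemma 1.** *For every distributed decision table $\mathcal U$, $D(\mathcal U)\le d_0(\mathcal U)$.*

*Proof.* Given $(\gamma_1,\dots,\gamma_m)$, descend a shared $0$-decision tree of depth $d_0(\mathcal U)$, taking the edge $\gamma_i$ at each node that carries $g_i$. The word of the terminal node reached has at most $d_0(\mathcal U)$ letters, all of the form $(g_i,\gamma_i)$, and they remove all conflicts. □

## 4 Main Results

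In this section, we recall the greedy algorithm of [10] and prove the bound on its depth.

**Algorithm $\mathcal W_\alpha$**

*Step 1.* Begin at the root, with $\beta=\lambda$.

*Step 2.* If $R(\mathcal U\beta)\le\alpha R(\mathcal U)$, stop and return the general decision for $\mathcal U\beta$. Otherwise, query the attribute $g_i$ that minimizes
$$Q(g_i)=\max\{R(\mathcal U\beta(g_i,\sigma)):\sigma\in E_k\},$$
taking the least index in case of a tie. On receiving the value $\sigma$, append $(g_i,\sigma)$ to $\beta$ and repeat Step 2.

Branching over all $k$ values at each query gives the tree $\mathcal W_\alpha(\mathcal U)$. The proof below also shows that this tree is finite.

**Theorem 1** ([10])**.** *If $\mathcal U$ is a nondegenerate distributed decision table and $0<\alpha<1$, then*
$$d(\mathcal W_\alpha(\mathcal U))\le D(\mathcal U)\ln\frac1\alpha+1.$$

*Proof.* Let a path from the root contain $p+1$ working nodes, where $p\ge1$. It suffices to show that $p<D(\mathcal U)\ln\frac1\alpha$. Put $\rho=\alpha^{1/p}$.

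The algorithm does not stop after the first $p$ queries on this path, so more than $\rho^pR(\mathcal U)$ conflicts survive them. Hence one of these queries keeps more than the fraction $\rho$ of the conflicts present just before it. Let $\beta$ be the word just before this query, and let $r=R(\mathcal U\beta)>0$.

The attribute queried there has $Q>\rho r$, and it minimizes $Q$. So *every* attribute $g_i$ has a value $\gamma_i$ such that the letter $(g_i,\gamma_i)$ removes fewer than $(1-\rho)r$ of the $r$ conflicts of $\mathcal U\beta$. By the definition of $D(\mathcal U)$, some set of at most $D(\mathcal U)$ of these letters removes all conflicts of $\mathcal U$, including these $r$. Therefore $r<D(\mathcal U)(1-\rho)r$. Dividing by $r$ and using $\ln\rho\le\rho-1$, we get
$$1<D(\mathcal U)(1-\rho)\le D(\mathcal U)\ln\frac1\rho=\frac{D(\mathcal U)}{p}\ln\frac1\alpha. \tag{1}$$
□

Together with Lemma 1, this gives the comparison with exact trees stated in [10].

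**Corollary 1.** *If $\mathcal U$ is a nondegenerate distributed decision table and $0<\alpha<1$, then $d(\mathcal W_\alpha(\mathcal U))\le d_0(\mathcal U)\ln\frac1\alpha+1$.*

## 5 Tables with the Greatest Depth

In this section, which is not needed for Theorem 1, we show that the first inequality in (1) determines the worst-case depth exactly. The example adapts the familiar type of bad instance for greedy set cover, in which each chosen set covers the fraction $1/t$ of the remaining points.

**Proposition 1.** *Let $0<\alpha<1$, let $t\ge2$ be an integer, and let $N$ be the least positive integer with $(1-1/t)^N\le\alpha$. Then the maximum of $d(\mathcal W_\alpha(\mathcal U))$ over distributed decision tables with $D(\mathcal U)=t$ is equal to $N$.*

*Proof.* Let $D(\mathcal U)=t$. If a path from the root contains $p+1\ge2$ working nodes, then the first inequality in (1) gives $\alpha=\rho^p<(1-1/t)^p$. Hence $p<N$, and the depth is at most $N$.

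For the converse, put $X=\{1,\dots,t\}^{N+1}$ and list the following subsets of $X$ in this order:

- the sets $A_s=\{x:x_s=1\}$ for $s=1,\dots,N$;
- the sets $B_c=\{x:x_{N+1}=c\}$ for $c=1,\dots,t$;
- all one-element sets.

Let $g_1,g_2,\dots$ be their indicator functions. Let $\mathcal U$ consist of one table, which has a zero row with decision 1 and, for each $x\in X$, the row $(g_1(x),g_2(x),\dots)$ with decision 2. The one-element sets make the rows distinct, and the conflicts correspond to the points of $X$.

A letter with a nonzero value removes the zero row, and hence all conflicts. A letter $(g_i,0)$ removes the conflicts corresponding to the $i$th set. Each listed set has at most $|X|/t$ points, and $B_1,\dots,B_t$ cover $X$. Thus $D(\mathcal U)=t$.

Suppose that the algorithm has queried $g_1,\dots,g_q$, where $0\le q<N$, and has received only zeros. The remaining conflicts correspond to $X_q=X\setminus(A_1\cup\dots\cup A_q)$. Since $|X_q|=(1-1/t)^q|X|>\alpha|X|$, the algorithm continues. Each listed set contains at most $|X_q|/t$ points of $X_q$; for one-element sets this holds because $|X_q|\ge t$. The first set that contains exactly this many is $A_{q+1}$, so $g_{q+1}$ is queried next. Hence the path of zeros contains $N$ working nodes. □

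## 6 Conclusions

For nondegenerate distributed decision tables and $0<\alpha<1$, the depth bound of [10] follows from counting conflicts at one step of the greedy algorithm. The stopping rule, the greedy choice, and the definition of $D(\mathcal U)$ are each used once. The same count gives the exact worst-case depth for every fixed value $D(\mathcal U)\ge2$.
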